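\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{\textbf{Identifying Unstable Switched and Nonlinear Systems from $\Ot(1/\epsilon)$ Samples under Bounded Noise of Unknown Law}}
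\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a switched or nonlinear system can be identified from one trajectory when it may be explosive and its noise law is unknown. We show that it can, provided that the dynamics are Lipschitz, the features are locally exciting, and the noise has a positive continuous density on an unknown box. An estimator that packs the largest residuals as tightly as possible reaches error $\epsilon$ with $\Ot(1/\epsilon)$ samples, although least squares and set-membership estimation can both be inconsistent. The dependence on $\epsilon$ is optimal up to logarithms, and identification can be impossible if either the Lipschitz condition or the noise boundary is removed.
\end{abstract}

\section{Introduction}

Estimating a dynamical system from one trajectory is a basic problem of learning from dependent data. Its finite-sample theory largely concerns stable systems, although a model is often wanted because the system is unstable and has to be controlled.

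For linear systems, ordinary least squares (OLS) succeeds under marginal stability \cite{simchowitz}. It also handles \emph{regular} explosive systems, whose unstable eigenvalues have geometric multiplicity one \cite{faradonbeh,sarkar}. Without regularity it can be inconsistent, already for $\x_{t+1}=2\x_t+\w_t$ in the plane \cite{nielsen,phillips,sarkar}. Known remedies use resets \cite{zheng}, a finite list of models \cite{chatz}, or instruments designed for common explosive roots \cite{phillips}. The general obstacle is that martingale bounds over a continuum of parameters pay for the logarithm of the size of the regressors \cite{laiwei}. On an explosive trajectory of length $T$, this cost is of order $T$.

Under bounded noise, set-membership estimation (SME) keeps every parameter whose residuals lie in the noise set. It has sample complexity\footnote{$\Ot$ hides factors logarithmic in the problem parameters, the accuracy and the failure probability.} $\Ot(1/\epsilon)$ for stable linear systems \cite{li}, which is optimal \cite{zeng}, and for analytic systems that are locally input-to-state stable \cite{musavi}. Its asymptotic behavior for switched systems is studied in \cite{hespanhol}. The work closest to ours is that of Yi, Lu and Yu \cite{yi}, who obtain $\Ot(1/\epsilon)$ for bilinear systems whose state grows polynomially in mean square. Their argument, which builds on \cite{li}, rests on \emph{boundary mass}. The noise comes within $s$ of its bound with probability of order $s$, and a wrong parameter is eliminated when this happens at a time with an excited regressor. State growth enters only through the logarithm of a covering number. This accommodates polynomial growth, but gives no convergence under exponential growth.

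Other single-trajectory guarantees for bilinear \cite{sattarbil}, Markov jump \cite{sattarjump} and nonlinear systems \cite{foster,ziemann} also assume some form of stability or mixing. This leaves open whether such systems can be identified without stability, particularly when the noise law is unknown.

We answer this question for Lipschitz systems that are linear in their parameters. SME itself does not suffice, since its feasible set can retain false parameters forever (Proposition~\ref{prop:sme}). We therefore turn the boundary mass used in \cite{yi} into a selection rule: we choose the parameter whose residuals accumulate most tightly at their own maximum. Theorem~\ref{thm:main} gives error $\Ot(1/T)$ with no assumption of stability, regularity or mixing, and with no knowledge of the noise bounds, covariance or density. To our knowledge, this rate was not known in such generality even for time-invariant linear systems. Theorem~\ref{thm:lower} shows that the rate is optimal, and that neither the Lipschitz condition nor the boundary can be dropped. The main technical step carries out the elimination argument after conditioning on later states, which replaces covering numbers by a VC bound. Conditioning to create independence goes back to Besag's coding method \cite{besag}, and a related device is used for Ising models in \cite{dagan}.

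\section{Problem Setup}

This section describes the model, the estimator and the conditions under which we analyze it.

\subsection{Dynamical System Model}

We observe the exact states $\x_0,\dots,\x_T\in\R^n$ of
\begin{equation}\label{eq:system}
\x_{t+1}=\Th_\star\z_t+\w_t,\qquad \z_t:=\phi_t(\x_t)\in\R^p .
\end{equation}
The Borel maps $\phi_t:\R^n\to\R^p$ are known. The matrix $\Th_\star\in\R^{n\times p}$, with rows $\theta_1^\star,\dots,\theta_n^\star$, is unknown. We write $F_t:=\Th_\star\phi_t$, and $\x[j]$ denotes the $j$th coordinate of $\x$.

The dependence of $\phi_t$ on $t$ encodes inputs, switching signals and memoryless feedback laws. We treat $\x_0$ and the maps $\phi_t$ as deterministic. Initial states and inputs that are random but independent of the noise are covered by conditioning on them. No bound on $\x_0$ is needed.

\subsection{Least-gap Identification}

Fix a row $j$. For $\theta\in\R^p$, form the residuals $R_t(\theta):=\x_{t+1}[j]-\theta^\top\z_t$ for $0\le t<T$, and order them as $R_{(1)}(\theta)\ge\dots\ge R_{(T)}(\theta)$. Given an integer $k\le T$, the \emph{least-gap estimator} is
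\begin{equation}\label{eq:estimator}
\widehat\theta_j\in\operatorname*{arg\,min}_{\theta\in\R^p}\gap_k(\theta),
\qquad
\gap_k(\theta):=R_{(1)}(\theta)-R_{(k)}(\theta).
\end{equation}
The matrix $\widehat\Th$ has rows $\widehat\theta_j$. In set-membership terms, $R_{(1)}(\theta)$ is the smallest upper noise bound that makes $\theta$ feasible. The gap measures how close $k$ residuals come to that bound. The criterion is related to least median of squares \cite{rousseeuw} and to linear programming estimators for one-sided noise \cite{feigin}.

The gap is nonnegative, and it is affine on each closed cell cut out by the hyperplanes $\{R_t=R_{t'}\}$. Hence the minimum is attained and can be found by solving $T^{\mathcal O(p)}$ linear programs. This is polynomial for fixed $p$. We do not claim a running time polynomial in $p$.

\subsection{Assumptions and Definitions}

The first condition takes the place of stability. It permits exponential growth at any rate.

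\begin{assumption}[Lipschitz dynamics]\label{ass:lip}
There is $L\ge1$ such that $\|F_t(\x)-F_t(\y)\|_\infty\le L\|\x-\y\|_\infty$ for all $t,\x,\y$.
\end{assumption}

\begin{assumption}[Noise on an unknown box]\label{ass:noise}
The $\w_t$ are i.i.d.\ with a density $\pi$ that vanishes outside $\W=\prod_{j=1}^n[a_j,b_j]$. There is $0<r_0\le\min_j(b_j-a_j)$ such that $\pi(\w')\ge\pi(\w)/2$ whenever $\w,\w'\in\W$ and $\|\w-\w'\|_\infty\le r_0$.
\end{assumption}

\begin{assumption}[Boundary mass]\label{ass:mass}
There is $c_w>0$ such that $\PP(\w_t[j]\ge b_j-s)\ge c_ws$ for all $j$ and all $s\in(0,r_0]$.
\end{assumption}

Every density that is positive and continuous on $\W$ satisfies Assumptions~\ref{ass:noise} and~\ref{ass:mass}. One example is a Gaussian with arbitrary mean and nonsingular covariance, truncated to a box. We always have $c_wr_0\le1$, and uniform noise on a cube allows $c_wr_0=1$. Assumption~\ref{ass:mass} is a one-sided form of the condition in \cite{yi}. Assumption~\ref{ass:noise} is incomparable with the noise model there: it asks for a locally regular density, but not for symmetry, log-concavity or a known bound.

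An unstable trajectory can visit any part of the state space, so we require excitation near every point.

\begin{definition}[Local excitation]\label{def:exc}
Let $\zeta$ be uniform on $[0,1]^n$. The features are \emph{$(h,\sigma,q,N)$-locally exciting}, where $h,\sigma>0$ and $q\in(0,1]$, if there is a family $\mathcal T$ of at most $N$ subsets of $\{0,\dots,T-1\}$, each of size at least $qT$, with the following property. For every unit vector $\lambda\in\R^p$, some $S\in\mathcal T$ satisfies
\begin{equation}\label{eq:exc}
\PP\big(|\lambda^\top\phi_t(\y+h\zeta)+c|\ge\sigma\big)\ge\tfrac12
\qquad\text{for all } t\in S,\ \y\in\R^n,\ c\in\R .
\end{equation}
\end{definition}

This condition concerns only the known features, and Section~\ref{sec:examples} verifies it for standard model classes. It excludes a constant feature, whose coefficient could not be separated from the unknown location of the noise.

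\section{Finite Sample Analysis}\label{sec:analysis}

Assumptions~\ref{ass:lip}--\ref{ass:mass} are in force in this section and in the Appendix. Fix a row $j$, and call $e_t:=b_j-\w_t[j]\ge0$ the \emph{slack} at time $t$. For $\eta\in(0,1)$, put
\begin{equation}\label{eq:D}
\eta_0:=\frac{\eta}{18nN},\qquad \Pi:=(2T+1)^{2p+2},\qquad D:=3\log\frac{4\Pi}{\eta_0}.
\end{equation}
Thus $D\ge4$ and $D=\mathcal O(p\log(2T)+\log(nN/\eta))$. A set of times is \emph{spaced} if any two of its elements differ by at least $3$.

Our first lemma rests on a simple fact. A change in one disturbance can be cancelled by changing a disturbance one or two steps later, and then the rest of the trajectory does not move.

\begin{lemma}[Conditional independence]\label{lem:cond}
Let $I$ be a deterministic spaced set.
\begin{enumerate}
\item[(a)] Suppose $I\subseteq\{0,\dots,T-3\}$ and $\ell\in\{1,2\}$. There is a sigma-algebra $\G$ that determines $\x_t$ for all $t\in I$, and given which the slacks $(e_t)_{t\in I}$ are independent with densities
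\[
\nu_t(e)\ \propto\ \pi(\w_t(e))\,\pi(\w_{t+\ell}(e)).
\]
Here $\w_t(\cdot)$ and $\w_{t+\ell}(\cdot)$ are $\G$-measurable maps whose values at $e_t$ are $\w_t$ and $\w_{t+\ell}$. The first has $j$th coordinate $b_j-e$, and its other coordinates are constant. The second is $L^2$-Lipschitz into $(\R^n,\|\cdot\|_\infty)$.
\item[(b)] Suppose $I\subseteq\{1,\dots,T-2\}$. There is a sigma-algebra $\G$ that determines $\x_{t-1},\w_t,\x_{t+2}$ for all $t\in I$, and given which the states $(\x_t)_{t\in I}$ are independent with densities proportional to
\begin{equation}\label{eq:bridge}
\x\ \mapsto\ \pi\big(\x-F_{t-1}(\x_{t-1})\big)\,
\pi\big(\x_{t+2}-F_{t+1}(F_t(\x)+\w_t)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For $J\subseteq\{0,\dots,T-1\}$, define $\vv_t:=\x_{t+1}$ if $t\in J$ and $\vv_t:=\w_t$ otherwise. Each $\vv_t$ equals $\w_t$ plus a function of $\w_0,\dots,\w_{t-1}$. The map $(\w_t)\mapsto(\vv_t)$ is therefore a bijection, and it preserves Lebesgue measure by Fubini's theorem. Hence $(\vv_t)$ has density
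\begin{equation}\label{eq:product}
\prod_{t\notin J}\pi(\vv_t)\prod_{t\in J}\pi\big(\vv_t-F_t(\x_t)\big).
\end{equation}
In this formula, $\x_t$ is computed by running \eqref{eq:system} from the latest state at or before time $t$ that is itself a coordinate, or from $\x_0$ if there is none.

For (a), take $J=\{t+\ell:t\in I\}$, which is disjoint from $I$. Let $\G$ be generated by all scalar coordinates of $(\vv_t)$ except the hidden coordinates $\vv_t[j]=b_j-e_t$, $t\in I$. If $t'<t$ are consecutive elements of $I$, then $t'+\ell+1\le t$. Both the state $\x_{t'+\ell+1}$ and the disturbances leading from it to $\x_t$ are revealed, so $\x_t$ is $\G$-measurable. The same holds for the first element of $I$, since no hidden coordinate precedes it.

It follows that $e_t$ occurs in \eqref{eq:product} only in the factors with indices $t$ and $t+\ell$, and that these factors contain no other hidden coordinate. This gives the independence and the densities. In $\w_{t+\ell}=\x_{t+\ell+1}-F_{t+\ell}(\x_{t+\ell})$, the first term is revealed, and the second is $L^\ell$-Lipschitz in $e_t$.

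For (b), take $J=\{t-1,t+1:t\in I\}$, and reveal all coordinates except $\vv_{t-1}=\x_t$, $t\in I$. Then $\w_t=\vv_t$ and $\x_{t+2}=\vv_{t+1}$ are revealed. The state $\x_{t-1}$ is determined as before, because $t'+2\le t-1$. The hidden state $\x_t$ occurs only in the factors with indices $t-1$ and $t+1$, and their product is \eqref{eq:bridge}.
\end{proof}

Now consider a candidate $\theta_j^\star+\delta$ with upper noise bound $b_j+c$. Its slack at time $t$ is $e_t+\delta^\top\z_t+c$. We call $(\delta,c)$ \emph{feasible} if this quantity is nonnegative for all $0\le t<T$. The next lemma says that, with few exceptions, a feasible candidate is close to its bound only when the true noise is close to the true bound.

\begin{lemma}[Few false contacts]\label{lem:contact}
Let $0<\bar s\le r_0/L^2$ and $\gamma:=8nL^2\bar s/r_0$. With probability at least $1-14\eta_0$, every feasible $(\delta,c)$ and every $s\in(0,\bar s]$ satisfy
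\[
\#\{t:\ e_t\ge s,\ \ e_t+\delta^\top\z_t+c<s\}\ \le\ 201D+4T\gamma^2 .
\]
\end{lemma}

\noindent\textit{Proof Sketch.}
At a time counted on the left, raising $\w_t[j]$ by $s$ keeps the noise in $\W$ but makes the candidate infeasible. The change can be cancelled at time $t+1$ or $t+2$, unless both of those disturbances are near the boundary, which is rare. Under the conditional laws of Lemma~\ref{lem:cond}(a), a violation is thus at least a quarter as likely as a false contact. A VC bound then shows that a candidate with many false contacts would have been eliminated. Section~\ref{app:contact} gives the full proof.

\medskip
We also need the regressors to be excited at the few times when the true slack is small. This is Lemma~\ref{lem:exc} in the Appendix. Together, the two lemmas give our main result.

\begin{theorem}[Sample complexity without stability]\label{thm:main}
There is a universal constant $C$ for which the following holds. Suppose Assumptions~\ref{ass:lip}--\ref{ass:mass} hold and the features are $(h,\sigma,q,N)$-locally exciting for some $h\le r_0/(16nL^2)$. Let $\eta\in(0,1)$, and let $D$ be as in \eqref{eq:D}. If
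\begin{equation}\label{eq:conditions}
k\ge\frac{CD}{q}
\qquad\text{and}\qquad
T\ge\frac{Cn^2L^4k}{q\,c_w^2r_0^2},
\end{equation}
then, with probability at least $1-\eta$, every solution of \eqref{eq:estimator} satisfies
\[
\max_{1\le j\le n}\|\widehat\theta_j-\theta_j^\star\|_2\le\frac{2k}{c_w\sigma T}.
\]
In particular, for $k=\lceil CD/q\rceil$, the error $\|\widehat\Th-\Th_\star\|_F$ is at most $\epsilon$ once $T$ exceeds
\[
\Ot\left(\frac{\sqrt n\,p}{q\,c_w\sigma\,\epsilon}+\frac{n^2pL^4}{q^2c_w^2r_0^2}\right).
\]
\end{theorem}

\begin{proof}
Fix a row $j$. Put $\bar s:=2k/(c_wT)$, and choose $\underline s$ with $\PP(e_t\le\underline s)=k/(2T)$. Since $c_wr_0\le1$, conditions \eqref{eq:conditions} with $C$ large give $k\le T$, $qT\ge4$ and $\bar s\le r_0/L^2$.

Almost surely, the slacks are positive and distinct. Let $s$ be the $k$th smallest. The number of slacks that are at most $\underline s$ is binomial with mean $k/2$. By Assumption~\ref{ass:mass}, the number that are at most $\bar s$ is binomial with mean at least $2k$. Chernoff bounds give
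\begin{equation}\label{eq:order}
\underline s<s\le\bar s
\end{equation}
except with probability $e^{-k/6}+e^{-k/4}\le2\eta_0$. We work on the event that \eqref{eq:order} and the conclusions of Lemmas~\ref{lem:contact} and~\ref{lem:exc} hold. Its complement has probability at most $(16+2N)\eta_0\le\eta/n$.

Let $K:=201D+4T\gamma^2$, with $\gamma$ as in Lemma~\ref{lem:contact}. By \eqref{eq:conditions},
\[
D\le\frac{qk}{C},\qquad
4T\gamma^2=\frac{1024\,n^2L^4k^2}{c_w^2r_0^2T}\le\frac{1024\,qk}{C}.
\]
So, for a sufficiently large universal $C$,
\begin{equation}\label{eq:margin}
\frac{qk}{6144}-D>K .
\end{equation}

Set $\delta:=\widehat\theta_j-\theta_j^\star$, $c:=R_{(1)}(\widehat\theta_j)-b_j$ and $g_t:=\delta^\top\z_t+c$. Then
\[
e_t+g_t=R_{(1)}(\widehat\theta_j)-R_t(\widehat\theta_j)\ge0,
\]
so $(\delta,c)$ is feasible. Define the true and the estimated contact times by
\[
\mathcal C_\star:=\{t:e_t<s\},\qquad \mathcal C:=\{t:e_t+g_t<s\}.
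\]
We have $|\mathcal C_\star|=k-1$. Moreover, $\gap_k(\widehat\theta_j)\le\gap_k(\theta_j^\star)=s-\min_te_t<s$, so $|\mathcal C|\ge k$. Lemma~\ref{lem:contact} holds uniformly in $(\delta,c,s)$, and therefore
\[
|\mathcal C_\star\setminus\mathcal C|\le|\mathcal C\setminus\mathcal C_\star|\le K .
\]

Suppose $\delta\ne0$. Apply Lemma~\ref{lem:exc} to the pair $(\delta,c)/\|\delta\|_2$. By \eqref{eq:order} and \eqref{eq:margin}, more than $K$ times $t\in\mathcal C_\star$ satisfy $|g_t|\ge\sigma\|\delta\|_2$. At least one of them also belongs to $\mathcal C$. At that time, both $e_t$ and $e_t+g_t$ lie in $[0,s)$, so
\[
\sigma\|\delta\|_2\le|g_t|<s\le\frac{2k}{c_wT}.
\]
A union bound over the $n$ rows completes the proof.
\end{proof}

The choice $k=\lceil CD/q\rceil$ uses no information about $\Th_\star$ or the noise beyond what is needed to fix $q$ and $N$. In both examples below, these two numbers depend only on the known features.

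\section{Examples and Lower Bounds}\label{sec:examples}

\subsection{Switched, Bilinear and Nonlinear Systems}

Consider first
\begin{equation}\label{eq:lpv}
\x_{t+1}=\sum\nolimits_{i=1}^m\uu_t[i]\,\A_i\x_t+\w_t ,
\end{equation}
where the sequence $\uu_t$ is known. Constant $\uu_t$ with $m=1$ gives linear systems. Standard basis vectors give switched and Markov jump systems with observed modes. A constant first coordinate gives bilinear systems.

\begin{corollary}\label{cor:lpv}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:mass} hold, $\|\uu_t\|_2\le1$, and $\frac1T\sum_{t<T}\uu_t\uu_t^\top\succeq\alpha\I$ with $\alpha>0$. Let $\A_1,\dots,\A_m$ be arbitrary, and let $L\ge1$ bound $\|\sum_i\uu_t[i]\A_i\|_{\infty\to\infty}$ for all $t$. Then the least-gap estimator, with $k=\Ot(nm/\alpha)$, has Frobenius error at most $\epsilon$ with probability at least $1-\eta$ once $T$ exceeds
\[
\Ot\left(\frac{n^{5/2}mL^2}{\alpha^{3/2}c_wr_0\,\epsilon}+\frac{n^3mL^4}{\alpha^2c_w^2r_0^2}\right).
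\]
\end{corollary}

\begin{proof}
Every hyperplane section of the unit cube has volume at most $\sqrt2$ \cite{ball}. Hence, for $\mathbf g\ne0$ and any $c$,
\begin{equation}\label{eq:ball}
\PP\big(|h\,\mathbf g^\top\zeta+c|<h\|\mathbf g\|_2/6\big)\le\sqrt2/3<\tfrac12 .
\end{equation}
Here $\phi_t(\x)=\uu_t\otimes\x$ and $p=nm$. A unit vector $\lambda$ corresponds to a matrix $\mathbf V\in\R^{n\times m}$ with $\|\mathbf V\|_F=1$ and $\lambda^\top\phi_t(\x)=(\mathbf V\uu_t)^\top\x$. The numbers $\|\mathbf V\uu_t\|_2^2$ are at most $1$ and have average at least $\alpha$. Thus $S(\mathbf V):=\{t:\|\mathbf V\uu_t\|_2^2\ge\alpha/2\}$ has at least $\alpha T/2$ elements.

Let $\mathcal T$ consist of the sets $S(\mathbf V')$, where $\mathbf V'$ ranges over a $\sqrt\alpha/5$-net of the unit sphere of size at most $(11/\sqrt\alpha)^p$. If $\mathbf V'$ is the net point nearest to $\mathbf V$, then $\|\mathbf V\uu_t\|_2\ge\sqrt\alpha/2$ on $S(\mathbf V')$. By \eqref{eq:ball}, the features are $(h,\,h\sqrt\alpha/12,\,\alpha/2,\,(11/\sqrt\alpha)^p)$-locally exciting for every $h>0$. Apply Theorem~\ref{thm:main} with $h=r_0/(16nL^2)$.
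\end{proof}

For a switched system, the condition on $\uu_t$ only says that each mode is used at least $\alpha T$ times. No dwell time or randomness in the switching is required.

The next corollary covers, for example, oscillator networks with sinusoidal coupling and an arbitrary linear part.

\begin{corollary}\label{cor:analytic}
Let $\x_{t+1}=\A\x_t+\mathbf B\uu_t+\mathbf C\psi(\x_t,\uu_t)+\w_t$, with $\A,\mathbf B,\mathbf C$ arbitrary. Suppose that the known map $\psi$ is real analytic and periodic in each variable, and that its components together with the constant $1$ are linearly independent. Let $(\w_t)$ and $(\uu_t)$ be independent i.i.d.\ sequences, each with a positive continuous density on a compact box. Then the least-gap estimator with $k=\lceil\log^2T\rceil$ estimates $(\A,\mathbf B,\mathbf C)$ with error $\mathcal O(\log^2T/T)$ almost surely.
\end{corollary}

\begin{proof}
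Take $(\x_t,\uu_t)$ as the state and $(\w_t,\uu_{t+1})$ as the noise, with $\phi(\x,\uu)=(\x,\uu,\psi(\x,\uu))$. Assumptions~\ref{ass:lip}--\ref{ass:mass} then hold. We claim that for each $h>0$, condition \eqref{eq:exc} holds at all times and for all unit $\lambda$ with some $\sigma>0$.

If not, there are unit vectors $\lambda_i$, points $\y_i$ and constants $c_i$ with $\PP(|\lambda_i^\top\phi(\y_i+h\zeta)+c_i|<1/i)>1/2$. Translating $\y_i$ by a period changes $\lambda_i^\top\phi$ by a constant. We may therefore take the $\y_i$ bounded, and then the $c_i$ are bounded too. Along a subsequence, the functions converge uniformly on the cube to some $\lambda^\top\phi(\y+h\zeta)+c$ with $\|\lambda\|_2=1$. The limit vanishes on a set of measure at least $1/2$, so by analyticity $\lambda^\top\phi+c$ vanishes identically. Since $\psi$ is bounded, the coefficients of $\x$ and $\uu$ are zero. Linear independence then gives $\lambda=0$, a contradiction.

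Thus Theorem~\ref{thm:main} applies with $q=N=1$ and $\eta=T^{-2}$ for all large $T$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Comparison with Set-membership Estimation}

The stability hypothesis in \cite{yi} cannot be removed while keeping the estimator. The example below uses the representation of an explosive state by future disturbances, which also explains the failure of OLS \cite{nielsen,phillips}.

\begin{proposition}[SME can stall]\label{prop:sme}
Let $\x_{t+1}=\rho\x_t+\w_t$ in $\R^2$, with $\rho>2$, $\x_0=0$ and $\w_t$ uniform on $\W=[-1,1]^2$. With positive probability, the set $\{\A:\x_{t+1}-\A\x_t\in\W\text{ for all }t\ge0\}$ has Frobenius diameter at least $1$.
\end{proposition}

\begin{proof}
Let $\xi:=\sum_{i\ge0}\rho^{-i-1}\w_i$, so that $\x_t=\rho^t\xi-\sum_{i\ge0}\rho^{-i-1}\w_{t+i}$. The support of $\xi$ contains a neighborhood of the origin. Hence $\beta:=-\xi[1]/\xi[2]$ satisfies $|\beta|\le1-2/\rho$ with positive probability. On that event, subtract $\delta^\top:=(1,\beta)$ from the first row of $\rho\I$. Since $\delta^\top\xi=0$, the first residual becomes
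\[
\w_t[1]-\sum\nolimits_{i\ge0}\rho^{-i-1}\delta^\top\w_{t+i}.
\]
Its absolute value is at most $1-\frac1\rho+\frac{|\beta|}{\rho}+\frac{1+|\beta|}{\rho(\rho-1)}\le1$. The modified matrix is therefore feasible at all times, as is $\rho\I$.
\end{proof}

On this same system, Corollary~\ref{cor:lpv} gives error $\Ot(1/T)$.

\subsection{Limits for All Estimators}

\begin{theorem}[Lower bounds]\label{thm:lower}
In each setting below, $\x_0=0$, and every estimator has the stated Frobenius error on some system of the class.
\begin{enumerate}
\item[(a)] \emph{The rate.} Let $L\ge2$. For $\x_{t+1}=\A\x_t+\w_t$ with $\|\A\|_{\infty\to\infty}\le L$ and noise known to be uniform on $[-1,1]^3$, the error is at least $L/(24T)$ with probability at least $1/4$.
\item[(b)] \emph{No Lipschitz bound.} There is a class of systems \eqref{eq:system} with bounded parameters, the same known noise, and $(h,h/6,1/3,2)$-locally exciting features for all $h>0$ and $T\ge2$, on which the error is at least $1/2$ with probability at least $1/4$ for every $T$.
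\item[(c)] \emph{No boundary.} For $\x_{t+1}=\A\x_t+\w_t$ in $\R^2$ with $\|\A\|_2\le2$ and $\w_t\sim\mathcal N(0,\Sigma)$, where $\frac14\I\preceq\Sigma\preceq\I$ is unknown, the error is at least $3/4$ with probability at least $1/3$ for every $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts (a) and (b).} Let $\y_t$ and $\w_t'$ denote the first two coordinates of $\x_t$ and $\w_t$. For known scalars $u_t$ with $|u_t|\ge2$, consider
\[
\y_{t+1}=u_t\y_t+\w'_t,\qquad \x_{t+1}[3]=\theta^\top\y_t+\w_t[3].
\]
Put $U_t:=\prod_{i<t}u_i$ and $\xi:=\sum_{i\ge0}\w'_i/U_{i+1}$. Let $\vv$ be a unit vector orthogonal to $\xi$. Since $\y_t=U_t\xi-\sum_{i\ge t}U_t\w_i'/U_{i+1}$, we have $|\vv^\top\y_t|\le2\sqrt2/|u_t|$.

Choose $\tau>0$ with $12\tau\sum_{t<T}|u_t|^{-1}\le1$. Draw $\theta$ uniformly from the circle of radius $\tau$, independently of the noise, and condition on the whole sequence $(\w'_t)$. The reflection $\theta':=\theta-2(\vv^\top\theta)\vv$ has the same law as $\theta$, and $\|\theta-\theta'\|_2\ge\tau$ with probability $2/3$. The conditional laws of the data under $\theta$ and $\theta'$ have total variation distance at most
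\[
\sum\nolimits_{t<T}\tfrac12|(\theta-\theta')^\top\y_t|
\le2\sqrt2\,\tau\sum\nolimits_{t<T}|u_t|^{-1}\le\tfrac14 .
\]
When $\|\theta-\theta'\|_2\ge\tau$, the probabilities of an error of at least $\tau/2$ under the two parameters therefore sum to at least $3/4$. Averaging shows that such an error has probability at least $\frac12\cdot\frac23\cdot\frac34=\frac14$.

For (a), take $u_t=L$ and $\tau=L/(12T)$. For (b), take $u_t=24(-2)^t$, $\tau=1$ and $\phi_t(\x)=(\x,u_t\x)$. For a unit vector $(\lambda_1,\lambda_2)$, we have $u_t\lambda_1^\top\lambda_2\ge0$ either at all even times or at all odd times. At those times $\|\lambda_1+u_t\lambda_2\|_2\ge1$, so \eqref{eq:ball} gives the stated excitation.

\emph{Part (c).} Consider the scalar process $y_{t+1}=2y_t+w_t$ with $y_0=0$ and standard Gaussian noise. The limit $r:=\lim_t2^{-t}y_t$ has law $\mathcal N(0,1/3)$, and $\E[y_tr]=2^{-t}(4^t-1)/3$. Write $y_t=m_tr+\tilde y_t$ with $m_t:=3\E[y_tr]$, so that the Gaussian process $\tilde y$ is independent of $r$. For $i\le t$,
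\[
\E[\tilde y_i\tilde y_t]
=\frac{2^{t-i}(4^i-1)}3-\frac{2^{-t-i}(4^i-1)(4^t-1)}3
=\frac{2^{-(t-i)}(1-4^{-i})}{3}.
\]
Thus $\tilde y$ has the law of an autoregression started at zero, with coefficient $1/2$ and noise variance $1/4$.

Let $P_0$ be the trajectory law for $\A=2\I$ and $\Sigma=\I$. For a unit vector $\vv$, let $P_\vv$ be the law for
\[
\A_\vv=2\vv\vv^\top+\tfrac12(\I-\vv\vv^\top),\qquad
\Sigma_\vv=\vv\vv^\top+\tfrac14(\I-\vv\vv^\top).
\]
Let $\bar P$ be the average of $P_\vv$ over uniform $\vv$. A pair $\tilde\x$ of independent copies of $\tilde y$ has a rotation-invariant law. Hence, under both $P_0$ and $\bar P$, the trajectory has the form $\x_t=m_t\xi+\tilde\x_t$, where $\xi$ is rotation invariant and independent of $\tilde\x$.

The only difference is the law of $\sqrt3\|\xi\|_2$. Its density on $(0,\infty)$ is $xe^{-x^2/2}$ under $P_0$ and $\sqrt{2/\pi}\,e^{-x^2/2}$ under $\bar P$. (In this paragraph, $\pi$ is the usual constant.) These densities cross once, at $\sqrt{2/\pi}$. With $\Phi$ the standard normal distribution function, we get
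\[
\mathrm{TV}(P_0,\bar P)\le\big(2\Phi(\sqrt{2/\pi})-1\big)-\big(1-e^{-1/\pi}\big)<\tfrac13 .
\]
Consequently, either $P_0(\|\widehat\A-2\I\|_F\ge3/4)\ge1/3$, or $P_\vv(\|\widehat\A-2\I\|_F<3/4)\ge1/3$ for some $\vv$. Since $\|\A_\vv-2\I\|_F=3/2$, the claim follows.
\end{proof}

\section{Conclusion}

Boundary mass makes Lipschitz systems with locally exciting features identifiable from one trajectory, whatever their growth rate and without knowledge of the noise law. The least-gap estimator attains the optimal $\Ot(1/\epsilon)$ dependence on the accuracy, and the result fails without the boundary or without the Lipschitz bound. We have not determined the optimal polynomial factors. For instance, the error in Corollary~\ref{cor:lpv} scales with $L^2$, whereas our lower bound scales with $L$. It also remains open to handle noise sets other than coordinate boxes, and to obtain the same guarantee in time polynomial in the dimension.

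\section{Appendix}

We first record two tools. For $0<r\le r_0$, let $\W_r:=\{\w:\w+[-r,r]^n\subseteq\W\}$. Then
\begin{equation}\label{eq:layer}
\PP(\w_t\notin\W_r)\le 8nr/r_0 .
\end{equation}
Indeed, consider the layer of width $r$ along one face of $\W$. Its inward translates by $ir$, for $0\le i<\lfloor r_0/r\rfloor$, lie in $\W$ and have disjoint interiors. By Assumption~\ref{ass:noise}, each has at least half the probability of the layer. The layer thus has probability at most $2/\lfloor r_0/r\rfloor\le4r/r_0$, and there are $2n$ faces.

The second tool is a standard relative deviation bound \cite{vapnik}. We include its proof because our variables are not identically distributed.

\subsection{Lemma~\ref{lem:vc}: Uniform Comparison of Counts}

\begin{lemma}[Uniform comparison of counts]\label{lem:vc}
Let $(Z_t)_{t\in I}$ be finitely many independent random variables, and let $\mathcal A$ be a class of sequences $A=(A_t)_{t\in I}$ of sets, with a Borel parametrization by a Borel subset of a Euclidean space. Suppose that, for any points $z_t,z_t'$, the vector $(\mathbf 1\{z_t\in A_t\},\mathbf 1\{z'_t\in A_t\})_{t\in I}$ takes at most $\Pi$ values as $A$ varies. Put $\widehat M(A):=\sum_t\mathbf 1\{Z_t\in A_t\}$ and $M(A):=\E\widehat M(A)$. With probability at least $1-\eta_0$, every $A\in\mathcal A$ satisfies
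\[
\widehat M(A)\le4M(A)+D
\qquad\text{and}\qquad
M(A)\le4\widehat M(A)+2D .
\]
\end{lemma}

\begin{proof}
Let $\widehat M'$ be the count for an independent copy $(Z_t')$. Suppose the first inequality fails for some $A$. By Markov's inequality, $\widehat M'\le2M$ with conditional probability at least $1/2$, and then $\widehat M>2\widehat M'+D$. Suppose the second inequality fails. Then $M>8$, and $\operatorname{Var}\widehat M'\le M$. By Chebyshev's inequality, $\widehat M'\ge M/2>2\widehat M+D$ with conditional probability at least $1/2$. By symmetry, the total failure probability is at most
\[
4\,\PP\big(\exists A:\ \widehat M(A)-2\widehat M'(A)>D\big).
\]

Fix both samples and swap each pair $(Z_t,Z_t')$ independently with probability $1/2$. This preserves their joint law. For a fixed $A$, the summands of $\widehat M-2\widehat M'$ are then independent, and each is $0$, $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, their sum exceeds $D$ with probability at most $e^{-D/3}$. A union bound over the at most $\Pi$ vectors gives $4\Pi e^{-D/3}=\eta_0$.
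\end{proof}

To apply the lemma, we use the following fact \cite{wenocur}. If $f_0$ is a fixed function and $f$ ranges over a vector space of dimension at most $p+1$, then the sets $\{f_0+f>0\}$ have VC dimension at most $p+1$. By Sauer's lemma, they cut out at most $(2T+1)^{p+1}$ subsets of any $2T$ points. The same is true of their complements. Unions or intersections of sets from two such classes therefore give at most $\Pi$ subsets.

\subsection{Lemma~\ref{lem:contact}: Few False Contacts}\label{app:contact}

\begin{proof}[Proof of Lemma~\ref{lem:contact}]
Let $I$ be one of the three residue classes modulo $3$ in $\{0,\dots,T-3\}$, and let $\ell\in\{1,2\}$. Condition on the sigma-algebra of Lemma~\ref{lem:cond}(a). The regressors $\z_t$, $t\in I$, are now fixed, and the slacks $e_t$, $t\in I$, are independent. For $(\delta,c)\in\R^{p+1}$ and $s\in(0,\bar s]$, define
\begin{align*}
V_t&:=\{e:\ e+\delta^\top\z_t+c<0\},\\
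B_t&:=\{e:\ e\ge s,\ \ e+\delta^\top\z_t+c<s,\ \ \w_{t+\ell}(e)\in\W_{L^2\bar s}\}.
\end{align*}

Take $e\in B_t$ with $\nu_t(e)>0$. Then $e-s\in V_t$. Since $\w_t(e)\in\W$ and $e\ge s$, we have $\w_t(e-s)\in\W$. Since $\w_{t+\ell}(\cdot)$ is $L^2$-Lipschitz, we also have $\w_{t+\ell}(e-s)\in\W$. Both points move by at most $L^2\bar s\le r_0$, so Assumption~\ref{ass:noise} gives $\nu_t(e-s)\ge\nu_t(e)/4$. Integrating over $B_t$ and summing over $t\in I$ yields
\begin{equation}\label{eq:shift}
M(B)\le4M(V).
\end{equation}

The last condition in $B_t$ does not depend on $(\delta,c,s)$, so both classes satisfy the hypothesis of Lemma~\ref{lem:vc}. Its conclusion holds for both with conditional probability at least $1-2\eta_0$, and hence with the same unconditional probability. On this event, let $(\delta,c)$ be feasible. Then $\widehat M(V)=0$, so $M(V)\le2D$. By \eqref{eq:shift}, $M(B)\le8D$, and therefore $\widehat M(B)\le33D$.

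Summing over the six choices of $(I,\ell)$ accounts for at most $198D$ of the times counted in the lemma. Any remaining time either lies in $\{T-2,T-1\}$ or satisfies
\[
\w_{t+1}\notin\W_{L^2\bar s}\quad\text{and}\quad\w_{t+2}\notin\W_{L^2\bar s}.
\]
This last event does not depend on the candidate, and it has probability at most $\gamma^2$ by \eqref{eq:layer}. These events are independent among even $t$, and also among odd $t$. Two applications of Lemma~\ref{lem:vc}, each to a class with one member, bound their number by $4T\gamma^2+2D$, except with probability $2\eta_0$.

The total count is at most $200D+2+4T\gamma^2\le201D+4T\gamma^2$. The total failure probability is at most $14\eta_0$.
\end{proof}

\subsection{Lemma~\ref{lem:exc}: Excitation at Contact Times}

\begin{lemma}[Excitation at contact times]\label{lem:exc}
Suppose the features are $(h,\sigma,q,N)$-locally exciting with $h\le r_0/(16nL^2)$ and $qT\ge4$. Let $\underline s$ satisfy $\PP(e_t\le\underline s)=k/(2T)$. With probability at least $1-2N\eta_0$, every unit $\lambda\in\R^p$ and every $c\in\R$ satisfy
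\[
\#\{t:\ e_t\le\underline s,\ \ |\lambda^\top\z_t+c|\ge\sigma\}\ \ge\ \frac{qk}{6144}-D .
\]
\end{lemma}

\begin{proof}
Fix $S\in\mathcal T$. Let $I$ be a largest residue class modulo $3$ in $S\cap\{1,\dots,T-2\}$, so that $|I|\ge(qT-2)/3\ge qT/6$. Define
\[
I_0:=\{t\in I:\ e_t\le\underline s,\ \ \w_{t-1}\in\W_{L^2h},\ \ \w_{t+1}\in\W_{L^2h}\}.
\]
The events $\{t\in I_0\}$ involve disjoint triples of disturbances, so they are independent. By \eqref{eq:layer}, each has probability at least $k/(8T)$. Thus $\E|I_0|\ge qk/48$, and Lemma~\ref{lem:vc} gives
\begin{equation}\label{eq:I0}
|I_0|\ge\frac{qk}{192}-\frac D2
\end{equation}
except with probability $\eta_0$.

Partition $\R^n$ into a grid of cubes of side $h$, and let $Q_t$ be the cube containing $\x_t$. Condition on the sigma-algebra of Lemma~\ref{lem:cond}(b) and on the cubes $(Q_t)_{t\in I}$. The states $(\x_t)_{t\in I}$ remain independent, and the density of $\x_t$ is proportional to \eqref{eq:bridge} restricted to $Q_t$.

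Let $I_1$ consist of the $t\in I$ such that $e_t\le\underline s$ and both arguments of $\pi$ in \eqref{eq:bridge} lie in $\W$ for every $\x\in Q_t$. This set is determined by the conditioning. At $\x=\x_t$, the two arguments are $\w_{t-1}$ and $\w_{t+1}$, and they vary by at most $L^2h$ over $Q_t$. Hence $I_0\subseteq I_1$.

For $t\in I_1$, Assumption~\ref{ass:noise} shows that the conditional density varies by a factor of at most $4$ on $Q_t$. It is therefore at least a quarter of the uniform density on $Q_t$. For every $\lambda$ that satisfies \eqref{eq:exc} with this $S$, and for every $c$, the event $|\lambda^\top\phi_t(\x_t)+c|\ge\sigma$ thus has conditional probability at least $1/8$.

Apply Lemma~\ref{lem:vc} conditionally to $(\x_t)_{t\in I_1}$ and the sets $\{\x:|\lambda^\top\phi_t(\x)+c|\ge\sigma\}$. Except with probability $\eta_0$, all such pairs $(\lambda,c)$ satisfy
\[
\#\{t\in I_1:|\lambda^\top\z_t+c|\ge\sigma\}\ge\frac{|I_1|}{32}-\frac D2 .
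\]
By \eqref{eq:I0}, the right side is at least $qk/6144-D$. A union bound over $S\in\mathcal T$ completes the proof.
\end{proof}

\end{document}
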